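# Domain Generalization with Ensembles: Certifying the Worst Target Risk at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Chu et al. (2022) bound the target risk of a classifier ensemble under the pruned Jensen–Shannon (PJS) loss. Their PAC-Bayes bound combines a diversity-corrected source risk with a fixed penalty for the domain shift, and it stays loose even with infinite data. We prove a bound whose limit is the worst target risk itself. The worst PJS risk over a Jensen–Shannon ball of radius $\varepsilon$ differs from its empirical counterpart by at most a constant times
$$\sqrt{\kappa\hat R}+\sqrt{\kappa\varepsilon\log(e+\varepsilon/\kappa)}+\kappa ,$$
simultaneously for all posteriors and radii. Here $\hat R$ is the ensemble's training risk and $\kappa=(D_{KL}+\log(3n/\delta))/n$. No assumption on supports or labels is needed. A lower bound matches this rate, including the logarithm, once $D_{KL}\ge\log(3n/\delta)$. At a fixed small radius, certifying an ensemble is therefore harder by a factor $\sqrt{\log(1/\kappa)}$ than certifying it on the source.

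## 1. Introduction

A deployed classifier rarely meets the distribution on which it was trained. Domain generalization (DG) asks for guarantees on an unseen target $\mathcal Q$, given only a sample from a source $\mathcal P$. Ensembles perform well in this setting. Chu et al. (2022, Thm. 3.10) support them with the following high-probability bound on the PJS risk of the $\rho$-averaged classifier:
$$\sqrt{R_{\mathcal Q}(\rho)}\le 2\sqrt{2D_{JS}(\mathcal P\|\mathcal Q)}+\sqrt{\mathbb E_\rho\hat R(h)-\hat{\mathbb D}+\frac{2D_{KL}(\rho\|\pi)+\log\frac1\delta+\Psi}{\gamma n}}. \tag{1}$$
Here $\hat{\mathbb D}$ measures diversity, $\gamma>0$ is fixed, and $\Psi$ is a log-moment term. The two domains must have the same support and deterministic labels.

Suppose we know only that $D_{JS}(\mathcal P\|\mathcal Q)\le\varepsilon$. The best possible guarantee is then the supremum of $R_{\mathcal Q}(\rho)$ over that ball. Bound (1) does not approach it, and is vacuous for every ensemble once $\varepsilon\ge(\log2)/8$.

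Two obstacles stand in the way of estimating the supremum. The ensemble's loss is nonlinear in $\rho$, so the usual change of measure does not apply. Also, a Jensen–Shannon (JS) ball contains targets with unbounded likelihood ratio, which magnify overfitting on rare examples.

Our contributions are as follows.

1. We prove a two-sided PAC-Bayes bound on the worst target risk of the ensemble, uniform in the posterior and the radius (Thm. 3.3).
2. We prove that its rate is optimal jointly in the source risk, the radius and the complexity (Thm. 3.5).
3. We derive a learning rule with an oracle inequality for the worst target risk, and a certificate with explicit constants (Sect. 4).

## 2. Related Work

Bound (1) builds on second-order PAC-Bayes analysis, which uses pairs of ensemble members (Masegosa, 2020). Morningstar et al. (2022) use larger tuples. Those two works have no domain shift.

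Shui et al. (2020) bound target risks by the JS divergence. Weber et al. (2022) certify one fixed model over a Hellinger ball, using the mean and variance of its loss. Our Prop. 3.2(b) is a bound of their type. Two moments do not determine the worst risk, and their certificate is not uniform over learned models.

Duality for divergence balls is classical (Ben-Tal et al., 2013). Duchi & Namkoong (2021) give estimation rates for Cressie–Read balls with superlinear generators. Li (2026) shows that superlinearity governs the sample complexity of estimating a robust expectation. The JS generator is not superlinear, and we make the problem estimable by using the known range of the loss. The closest PAC-Bayes results are those of Mhammedi et al. (2020) and Atbir et al. (2026). Both cap the likelihood ratio at $1/\alpha$ and degenerate as $\alpha\to0$. They concern averaged losses or single draws, whereas we study the loss of the averaged classifier.

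Our proof borrows several ideas. It uses Fernique's functional (see van Handel, 2025) and chaining by mutual information (Asadi et al., 2018). One step adapts the telescoping converse for priority encoding (Albanese et al., 1996). Another is an energy-increment argument with the information bottleneck objective (Tishby et al., 2000).

## 3. Theory

We define the worst target risk, state the upper and lower bounds, and compare them with (1). Proofs are in Appendix A.

**Problem Formulation.** An example is $z=(x,y)$, and a classifier $h$ outputs a probability vector $h(x)$. Put
$$u_h(z)=1-h(x)_y,\qquad u_\rho=\mathbb E_{h\sim\rho}u_h,\qquad t=1-u .$$
The hypothesis space $\mathbb H$ is standard Borel and $u_h(z)$ is jointly measurable. The prior $\pi$ is independent of the i.i.d. sample $z_1,\dots,z_n\sim\mathcal P$. Posteriors have finite $D_{KL}(\rho\|\pi)$.

We write $\mu\phi=\int\phi\,d\mu$ and $B=\log2$. The symbols $C,c$ denote positive universal constants that may change between occurrences.

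### 3.1. The PJS Loss and the Worst Target Risk

Let
$$f(r)=\log\frac2{1+r}+r\log\frac{2r}{1+r},\qquad r\ge0.$$
The PJS loss is $L(u)=f(1-u)\in[0,B]$. The same function generates the JS divergence: if $\nu=q\mu+\nu_s$ with $\nu_s\perp\mu$, then $2D_{JS}(\mu\|\nu)=\mu f(q)+B|\nu_s|$.

Let $\mu_\rho$ be the law of $u_\rho(z)$ under $\mathcal P$, and let $\hat\mu_\rho$ be its empirical law. The ensemble's risks are $R_{\mathcal Q}(\rho)=\mathbb E_{\mathcal Q}L(u_\rho)$ and $\hat R(\rho)=\hat\mu_\rho L$.

**Definition 3.1** (worst target risk). For a law $\mu$ on $[0,1]$, let
$$W_\varepsilon(\mu)=\sup\{\nu L:\ \nu\text{ a law on }[0,1],\ D_{JS}(\mu\|\nu)\le\varepsilon\}.$$
Write $W_\varepsilon(\rho)=W_\varepsilon(\mu_\rho)$ and $\hat W_\varepsilon(\rho)=W_\varepsilon(\hat\mu_\rho)$.

Call $(\lambda,\eta)$ *admissible* if $0\le\eta\le B$ and $\beta:=\eta+\lambda B-B>0$. For such a pair, define the dual loss
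$$F_{\lambda,\eta}(u)=\eta-\lambda\log\big(2-e^{(L(u)-\eta)/\lambda}\big).$$

**Proposition 3.2** (properties of the worst target risk). *Let $\varepsilon\in[0,B]$.*

*(a) For every $\rho$,*
$$W_\varepsilon(\rho)-\frac{2\varepsilon}{B}\Big(B-\sup_zL(u_\rho(z))\Big)\le\sup_{D_{JS}(\mathcal P\|\mathcal Q)\le\varepsilon}R_{\mathcal Q}(\rho)\le W_\varepsilon(\rho).$$

*(b) With $R=\mu L$ and $\sigma^2=\mathrm{Var}_\mu L$,*
$$\max(R,\varepsilon)\le W_\varepsilon(\mu)\le R+\sigma\sqrt{8\varepsilon/B}+2\varepsilon\le(\sqrt R+\sqrt{2\varepsilon})^2.$$

*(c) If $\varepsilon>0$, then $W_\varepsilon(\mu)=\inf\{2\lambda\varepsilon+\mu F_{\lambda,\eta}\}$, the infimum being over admissible pairs.*

By (a), $W_\varepsilon(\rho)$ equals the supremum of the target risk whenever the ensemble's class probabilities come arbitrarily close to zero. For example, this holds if the ensemble is arbitrarily confident on some inputs.

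### 3.2. The ρ-ensemble

Define
$$\kappa_\rho=\frac{D_{KL}(\rho\|\pi)+\log(3n/\delta)}n,\qquad \Delta(R,\varepsilon,\kappa)=\sqrt{\kappa R}+\sqrt{\kappa\varepsilon\log(e+\varepsilon/\kappa)}+\kappa .$$

**Theorem 3.3** (PAC-Bayesian bound on the worst target risk). *For every $\mathcal P$, $\pi$, $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all posteriors $\rho$ and all $\varepsilon\in[0,B]$ satisfy*
$$|W_\varepsilon(\rho)-\hat W_\varepsilon(\rho)|\le C\,\Delta(\hat R(\rho),\varepsilon,\kappa_\rho). \tag{2}$$
*On this event, every target with $D_{JS}(\mathcal P\|\mathcal Q)\le\varepsilon$ satisfies*
$$R_{\mathcal Q}(\rho)\le\hat W_\varepsilon(\rho)+C\,\Delta(\hat R(\rho),\varepsilon,\kappa_\rho). \tag{3}$$

Combining the case $\varepsilon=0$ with Prop. 3.2(a,b) gives a relaxation in the form of (1).

**Corollary 3.4** (square-root form). *On the same event, for all $\rho$ and $\mathcal Q$,*
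$$\sqrt{R_{\mathcal Q}(\rho)}\le\sqrt{2D_{JS}(\mathcal P\|\mathcal Q)}+\sqrt{\hat R(\rho)}+C\sqrt{\kappa_\rho}.$$

The next result shows that the remainder in (3) has the right order.

**Theorem 3.5** (matching lower bound). *Let $n\ge2$, $\kappa>0$, $\varepsilon\ge0$ and $\max(\varepsilon,\kappa)\le R\le1/20$. There are a finite binary classification problem and a prior for which the following holds with probability greater than $1/4$. Some posterior with $D_{KL}(\rho\|\pi)\le n\kappa$ and $\hat R(\rho)\le R$, and some target with $D_{JS}(\mathcal P\|\mathcal Q)\le\varepsilon$, satisfy*
$$R_{\mathcal Q}(\rho)\ge\hat W_\varepsilon(\rho)+c\,\Delta(R,\varepsilon,\kappa).$$

In this range the two theorems match whenever $n\kappa\ge\log(3n/\delta)$ and $\delta\le1/4$. Replacing $\hat W_\varepsilon$ by another statistic of $\hat\mu_\rho$ cannot improve the rate (Remark A.6).

### 3.3. Connection with Existing DG Theory

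(a) *Tightness.* Theorem 3.7 of Chu et al. gives $\hat R(\rho)\le\mathbb E_\rho\hat R(h)-\hat{\mathbb D}$, where $\hat{\mathbb D}$ is the sample mean of $\mathrm{Var}_\rho\sqrt{L(u_h)}$. Hence
$$\sqrt{\hat W_\varepsilon(\rho)}\le\sqrt{2\varepsilon}+\sqrt{\mathbb E_\rho\hat R(h)-\hat{\mathbb D}}.$$
So our leading term is no larger than that of (1), even after the shift penalty in (1) is halved. When Prop. 3.2(a) is an equality, (2) shows that no bound valid over the whole ball has a smaller limit.

(b) *Diversity.* In (3), diversity can also reduce the cost of the shift. Average $k$ deterministic classifiers that err on disjoint sets of source mass $1/k$ each. Then $\sigma=0$, so the shift adds at most $2\varepsilon$ to the risk. The population form of (1), once squared, adds $4\sqrt{2B\varepsilon}/k+8\varepsilon$. The ratio of the two charges is unbounded as $\varepsilon\to0$.

(c) *Invariance.* We allow different supports, noisy labels, and changes in the labelling rule.

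(d) *Constants.* Our proof gives a large $C$, so (3) need not be numerically smaller than (1) at a given $n$. Proposition 4.2 gives a certificate with explicit constants.

## 4. Method

Fix a radius $\varepsilon$ and a family $\mathcal M$ of posteriors, such as a variational family. Let $\hat\rho$ minimize the right side of (3) over $\mathcal M$. Applying the two directions of (2) gives the following guarantee.

**Corollary 4.1** (oracle inequality). *With probability at least $1-\delta$,*
$$W_\varepsilon(\hat\rho)\le\inf_{\rho\in\mathcal M}\big\{W_\varepsilon(\rho)+2C\Delta(\hat R(\rho),\varepsilon,\kappa_\rho)\big\}.$$

For numerical certification, observe that
$$L(u)=\sum_{k\ge2}\frac{1-2^{1-k}}{k(k-1)}u^k,\qquad F_{\lambda,\eta}=\eta-\lambda B+\lambda\sum_{j\ge1}\frac{e^{j(L-\eta)/\lambda}}{j2^j}.$$
Thus $F_{\lambda,\eta}(u)=c_0+\sum_{k\ge2}c_ku^k$ with summable $c_k\ge0$. Let $\mathrm{kl}$ be the binary relative entropy, and let $\mathrm{kl}^{-1}(a,b)=\sup\{p:\mathrm{kl}(a\|p)\le b\}$.

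**Proposition 4.2** (explicit certificate). *Let $n\ge8$. With probability at least $1-\delta$, for all $\rho$, all $\varepsilon$ and all admissible pairs,*
$$W_\varepsilon(\rho)\le2\lambda\varepsilon+c_0+\sum_{k\ge2}c_k\,\mathrm{kl}^{-1}\Big(\hat\mu_\rho u^k,\ \frac{kD_{KL}(\rho\|\pi)+\log(2\sqrt n\,k^2/\delta)}n\Big).$$

*Proof.* For losses in $[0,1]$, Maurer (2004) bounds the kl between the empirical and true Gibbs risks by $(D_{KL}+\log(2\sqrt n/\delta))/n$, uniformly over posteriors and with probability $1-\delta$. Apply this to $u_{h_1}\cdots u_{h_k}$, with prior $\pi^{\otimes k}$ and failure probability $\delta/k^2$. Then use the weak duality inequality (5). ∎

For fixed $\rho$ and $(\lambda,\eta)$, the right side tends almost surely to $2\lambda\varepsilon+\mu_\rho F_{\lambda,\eta}$, by dominated convergence. For $\varepsilon>0$, the infimum of these limits is $W_\varepsilon(\rho)$. We do not claim the optimal rate for this certificate.

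### 4.1. Complexity Analysis

By Prop. 3.2(c), computing $\hat W_\varepsilon(\rho)$ is a convex problem in two scalars. Given the ensemble's outputs on the sample, each evaluation of its objective or gradient takes $O(n)$ operations.

## 5. Conclusion and Future Works

We replaced the surrogate in (1) by the worst target risk and determined the rate at which that risk can be certified. The work is theoretical and, like (1), needs a bound on the shift as input. Three questions remain: (a) obtaining small constants at the optimal rate, (b) removing $\log n$ from $\kappa_\rho$, and (c) testing the objective of Sect. 4 on DG benchmarks.

## A. Proofs for Section 3

The dual losses have a logarithmic singularity near $u=1$. After the preliminaries in A.1, we bound the Gaussian complexity of the logarithm of an ensemble in A.2. Section A.3 turns this into a deviation inequality, and A.4 applies it to the dual losses. Section A.5 proves the lower bound.

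### A.1. Elementary Facts and Proposition 3.2

We have $f'(r)=\log\frac{2r}{1+r}<B$. For $s<B$, the convex conjugate is $f^*(s)=-\log(2-e^s)\ge s$, attained at $r=e^s/(2-e^s)$.

On $[0,1]$, put $m(t)=B-f(t)$ and $g(t)=t\log(1+1/t)$. The function $g$ is increasing and concave, with $g(0)=0$ and $g(1)=B$. Also $g(t)^2\le t$, because $\log(1+x)\le\sqrt x$.

**Lemma A.1.**

*(i) $f(r)\ge B(1-\sqrt r)^2$ for $r\ge0$. Hence $L(u)\ge Bu^2/4$.*

*(ii) $g\le m\le2g$.*

*(iii) $0\le L'(u)\le u\log(1+1/t)$.*

*Proof.* (i) Since $f(r)=rf(1/r)$, we may assume $r\le1$. The function $\chi(s)=f(s^2)-B(1-s)^2$ satisfies $\chi(0)=\chi(1)=\chi'(1)=0$. With $w=s^2/(1+s^2)\le1/2$, its second derivative is $2\log w+4(1-w)$. This is increasing, and positive at $s=1$. So $\chi$ is first concave and then convex. It is nonnegative on the convex part, and therefore also on the concave part.

(ii) We have $m(t)-g(t)=\log(1+t)-Bt\in[0,Bt]$, and $Bt\le g(t)$.

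(iii) We have $L'(u)=\log(1+1/t)-B$, and $B\ge g(t)$. ∎

For an admissible pair, write $F=F_{\lambda,\eta}$ and $s=(L-\eta)/\lambda$, so that $F=\eta+\lambda f^*(s)\ge L$. Direct calculation gives
$$r:=(f^*)'(s)=\frac1{e^{(\beta+m(t))/\lambda}-1},\qquad F'=rL',\qquad\partial_\eta F=1-r,\qquad\partial_\lambda F=-f(r). \tag{4}$$

*Proof of Proposition 3.2.* (a) The upper bound is the data processing inequality. Conversely, let $\nu=q\mu_\rho+\nu_s$ be feasible, and put $\mathcal Q=q(u_\rho)\mathcal P+|\nu_s|\delta_z$. Since $f'\le B$, we have $D_{JS}(\mathcal P\|\mathcal Q)\le\varepsilon$. Moreover,
$$R_{\mathcal Q}(\rho)\ge\nu L-|\nu_s|\big(B-L(u_\rho(z))\big),\qquad|\nu_s|\le2\varepsilon/B .$$
Take suprema over $z$ and $\nu$.

(b) The laws $\mu$ and $(1-\varepsilon/B)\mu+(\varepsilon/B)\delta_1$ are feasible, the second by convexity. This gives the lower bound.

For feasible $\nu$, let $p,q$ be densities of $\mu,\nu$ with respect to a common measure. Lemma A.1(i) gives $H^2:=\int(\sqrt q-\sqrt p)^2\le2\varepsilon/B$. Then
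$$\nu L-R=\int(L-R)\big[2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2\big]\le2\sigma H+BH^2 .$$
The last inequality in (b) follows from $\sigma^2\le BR$.

(c) Let $\nu=q\mu+\nu_s$. From $qs\le f(q)+f^*(s)$ and $s\le B$ we get
$$\nu L\le\mu F+2\lambda D_{JS}(\mu\|\nu). \tag{5}$$
This proves "$\le$".

For the converse, let $2\lambda_0\ge0$ be a supergradient at $\varepsilon$ of the concave nondecreasing map $\varepsilon\mapsto W_\varepsilon(\mu)$ on $[0,\infty)$. Fix $\lambda>\lambda_0$. Every $\nu$ then satisfies
$$\nu L-2\lambda D_{JS}(\mu\|\nu)\le W_\varepsilon(\mu)-2\lambda_0\varepsilon .$$

Put $\eta_0=B(1-\lambda)$. The map $\eta\mapsto\mu r$ is continuous and decreasing for $\eta>\eta_0$. It is at most $1$ at $\eta=B$, and it is at least $1$ at $\eta=0$ if $\eta_0<0$. There are therefore two cases.

- $\mu r=1$ at some admissible $\eta$.
- $\eta_0\ge0$ and, by monotone convergence, $\mu r\le1$ at $\eta=\eta_0$. Here $s(1)=B$, $\mu\{1\}=0$, and $\mu F$ is the limit of its values at admissible pairs.

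In both cases $\nu=r\mu+(1-\mu r)\delta_1$ gives equality in (5). So the infimum is at most $W_\varepsilon(\mu)+2(\lambda-\lambda_0)\varepsilon$. Let $\lambda\downarrow\lambda_0$. ∎

### A.2. The Logarithm of an Ensemble

In this subsection, $\rho$ is a random element of a finite set $T$ of posteriors, each having positive probability. Put $K=\mathbb E D_{KL}(\rho\|\pi)$. If $h\sim\rho$, the mutual information satisfies $I(\rho;h)\le K$.

For a map $X$ from $T$ to a Euclidean space, Fernique's functional is
$$\mathcal F(X)=\sup\mathbb E\langle G,X(\rho)\rangle ,$$
where the supremum is over couplings of $\rho$ with a standard Gaussian vector $G$. It is positively homogeneous, and subadditive under both sums and concatenation. We use two further facts.

**(F1)** Any random vector $Y$ satisfies $\mathbb E\langle G,Y\rangle\le\sqrt{2I(G;Y)\,\mathbb E|Y|^2}$. Indeed, a law with mean $a$ has relative entropy at least $|a|^2/2$ from the standard Gaussian. Apply this conditionally on $Y$ and use Cauchy–Schwarz.

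**(F2)** If $|X(a)-X(b)|\le|Y(a)-Y(b)|$ for all $a,b\in T$, then $\mathcal F(X)\le\mathcal F(Y)$. Indeed, Kantorovich duality gives
$$\mathcal F(X)=\inf_{v:T\to\mathbb R}\Big\{\mathbb E\max_{a\in T}[\langle G,X(a)\rangle-v(a)]+\mathbb Ev(\rho)\Big\}.$$
Now use the Sudakov–Fernique inequality: of two Gaussian vectors with equal means, the one with larger increment variances has the larger expected maximum (Chatterjee, 2005).

**Lemma A.2.** *Let $h\mapsto u_h\in[0,1]^N$ be measurable, and put $u=\mathbb E_{h\sim\rho}u_h$. Suppose every coordinate of $t=1-u$ is positive on $T$. With $S=\mathbb E\sum_iu_i/t_i$,*
$$\mathcal F\big((\log t_i)_{i\le N}\big)\le C\sqrt{KS}.$$

*Proof.* Let $M_j=\mathbb E\sum_iu_i^{2^j}$. Grouping the geometric series into dyadic blocks gives $\sum_{j\ge0}2^jM_j\le2S$. Choose $J$ so that all $t_i\ge2^{-J}$ on $T$.

Step 1 controls the small increments of $\log t$. Steps 2 and 3 construct an integer approximation of $\log_2(1/t)$ that controls the large increments. Step 4 combines them.

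*Step 1: powers of $u$.* Let $U=(u_i^{2^j})_{i\le N,\,0\le j\le J}$. Couple $\rho$ in any way with independent standard Gaussian vectors $G_0,\dots,G_J$. Given all of these, draw $h_1,h_2,\dots$ i.i.d. from $\rho$, and write $h^k=(h_1,\dots,h_k)$. Put
$$A_j(k)=k^{-1}I(\rho;h^k\mid G_{<j}).$$
The chain-rule increments
$$I(\rho;h_l\mid h^{l-1},G_{<j})=I(\rho;h_1\mid G_{<j})-I(h_l;h^{l-1}\mid G_{<j})$$
are nonincreasing in $l$, by exchangeability. Hence $A_j(k)$ is nonincreasing in $k$.

Since $h^k$ is independent of the Gaussians given $\rho$, and $G_j$ is independent of $G_{<j}$,
$$A_j(k)-A_{j+1}(k)=k^{-1}I(G_j;h^k\mid G_{<j})\ge k^{-1}I(G_j;h^k).$$
Writing $I_j=I(G_j;h^{2^j})$, we obtain
$$\sum_j2^{-j}I_j\le\sum_j\big[A_j(2^j)-A_{j+1}(2^{j+1})\big]\le A_0(1)\le K .$$
The coordinatewise product $\prod_{l\le2^j}u_{h_l}$ has conditional mean $u^{2^j}$ and expected squared norm at most $M_j$. By (F1) and Cauchy–Schwarz,
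$$\mathbb E\sum_j\langle G_j,u^{2^j}\rangle\le\sum_j\sqrt{2I_jM_j}\le2\sqrt{KS}.$$
Thus $\mathcal F(U)\le2\sqrt{KS}$.

*Step 2: partitions.* Let $\mathcal A_{-1}$ be the trivial partition of $T$, and put $k_d=8\cdot2^d$. For $d\ge0$, choose $\mathcal A_d$ to maximize $I(\mathcal A;h_1)-H(\mathcal A)/k_d$ among refinements of $\mathcal A_{d-1}$. Here $H$ denotes Shannon entropy. With $H_d=H(\mathcal A_d)$, optimality gives
$$(H_d-H_{d-1})/k_d\le I(\mathcal A_d;h_1)-I(\mathcal A_{d-1};h_1).$$
Summing over $d$,
$$\sum_{d\ge0}2^{-d}H_d=2\sum_{d\ge0}2^{-d}(H_d-H_{d-1})\le16K. \tag{6}$$

Let $A$ be a cell of $\mathcal A_d$, and let $E\subseteq A$ have conditional probability $p>0$. Splitting $A$ along $E$ cannot increase the objective. Together with data processing, this gives
$$p\,\mathrm{kl}\big(\mathbb E[t_i|E]\,\big\|\,\mathbb E[t_i|A]\big)\le I(1_E;h_1\mid\rho\in A)\le\frac{p\log(e/p)}{k_d}.$$
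Therefore
$$p\le e\cdot\exp\big(-k_d\,\mathrm{kl}(\mathbb E[t_i|E]\,\|\,\mathbb E[t_i|A])\big). \tag{7}$$
The partitions stabilize because $T$ is finite. Applying (7) to singletons then shows that $\mathbb E[t_i|\mathcal A_d]=t_i$ for all large $d$.

*Step 3: an integer approximation.* Fix $i$ and $j\ge0$. Put
$$s_d=\mathbb E[t_i|\mathcal A_d],\qquad\zeta=2^{-j}/24,\qquad a_l^\pm=\zeta\Big(2\pm\frac l{l+1}\Big).$$
Start from $b_{j,-1}=0$. For $l\ge0$ set
$$b_{j,l}=\begin{cases}1&\text{if }s_{j+l}\le a_l^-,\\0&\text{if }s_{j+l}>a_l^+,\\ b_{j,l-1}&\text{otherwise.}\end{cases}$$
This bit is $\mathcal A_{j+l}$-measurable. The value $1$ implies $s_{j+l}\le a_l^+$, and the value $0$ implies $s_{j+l}>a_l^-$. We claim that, for $l\ge0$,
$$\mathbb P(b_{j,l+1}\ne b_{j,l}\mid\mathcal A_{j+l})\le C8^{-l}(1-s_{j+l})^{2^j}. \tag{8}$$

Fix a cell of $\mathcal A_{j+l}$ and write $s=s_{j+l}$. Let $E$ be the part of the cell on which the bit changes, assumed nonempty, and let $a=\mathbb E[t_i|E]$. The set $E$ is a union of cells of $\mathcal A_{j+l+1}$. On all of them, $s_{j+l+1}$ lies on the same side of $s$, at distance at least $\zeta/(l+2)^2$. The same is thus true of $a$. We use the identity
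$$\mathrm{kl}(a\|s)=\int_a^s\frac{v-a}{v(1-v)}\,dv ,$$
which implies $\mathrm{kl}(a\|s)\ge(a-s)^2/(2\max(a,s))$.

- Suppose $s\le12\zeta$. Then $\mathrm{kl}(a\|s)\ge\zeta/(26(l+2)^4)$, and (7) gives $p\le e\exp(-2^l/(78(l+2)^4))\le C8^{-l}$. Since $(1-s)^{2^j}\ge1/2$, (8) follows.
- Suppose $s>12\zeta$. Then the bit changes from $0$ to $1$, so $a\le2\zeta\le s/4$. Hence $\mathrm{kl}(a\|s)\ge\frac12\int_{s/2}^s\frac{dv}{1-v}\ge\frac14\log\frac1{1-s}$. Now (7) gives $p\le e(1-s)^{2^{j+l+1}}\le e^{1-2^{l-1}}(1-s)^{2^j}$, and (8) follows.

Regard $b_{j,l}$ as a vector indexed by $i$. We have (8), the coordinatewise bound $b_{j,0}\le2(1-s_j)^{2^j}$, and Jensen's inequality $\mathbb E(1-s_d)^{2^j}\le\mathbb Eu_i^{2^j}$. Together they give
$$\mathbb E|b_{j,l}-b_{j,l-1}|^2\le C8^{-l}M_j\qquad(l\ge0).$$

Each bit is eventually constant in $l$. Its final value $b_j$ is $1$ if $t_i\le\zeta$, and is $0$ if $t_i>3\zeta$. Put $Z=\sum_jb_j$ and $x=\log_2(1/t)$. Then $x-5\le Z\le x$ in every coordinate. By (F1), Cauchy–Schwarz and (6),
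$$\mathcal F(Z)\le C\sum_{l\ge0}8^{-l/2}\sum_j\sqrt{H_{j+l}M_j}\le C\sum_{l\ge0}2^{-l}\sqrt{KS}\le C\sqrt{KS}.$$

*Step 4: comparison.* Consider one coordinate at two elements of $T$, with $t\le t'$. From $x-5\le Z\le x$,
$$|x-x'|\le|Z-Z'|+\min(|x-x'|,5).$$
Choose $k=2^j\le2^J$ with $1/2<kt'\le1$. Then
$$u^k-(u')^k\ge k(1-t')^{k-1}(t'-t)\ge\frac{1-t/t'}{2e}\ge c\min(|x-x'|,5).$$
So the increments of $\log t$ are at most $C$ times those of the concatenation $(Z,U)$. Apply (F2). ∎

### A.3. A Deviation Inequality

For $\tau\in(0,1]$, put
$$\omega_\tau(t)=\frac1\tau\int_0^\tau\frac{da}{t+a}=\frac{\log(1+\tau/t)}\tau,\qquad V_\tau(u)=\frac{u^2}{t+\tau}.$$
Let $\mathcal C_\tau$ be the set of continuous functions $\phi$ on $[0,1]$ that are $C^1$ on $[0,1)$ and satisfy $|\phi'(u)|\le u\,\omega_\tau(t)$. This set grows as $\tau$ decreases. It contains $\tau V_\tau/3$, since $V_\tau'\le3u/(\tau(t+\tau))$ and $\omega_\tau\ge1/(t+\tau)$.

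**Lemma A.3.** *Fix $\tau\in[1/(8n),1]$ and $\phi\in\mathcal C_\tau$. With probability at least $1-\delta$, every $\rho$ satisfies*
$$|(\mu_\rho-\hat\mu_\rho)\phi|\le C\Big(\sqrt{\kappa_\rho\,(\mu_\rho+\hat\mu_\rho)V_\tau}+\kappa_\rho\Big).$$

*Proof.* We may assume $\phi(0)=0$. For $0<a\le\tau$, define
$$v_a=\frac{u^2}{1+a},\qquad\psi_a=-\log(1-v_a),\qquad\psi=\frac1\tau\int_0^\tau\psi_a\,da .$$
From $t+a\le1+a-u^2\le2(t+a)$ we obtain
$$|\phi'|\le\psi',\qquad\psi_a^2\le\frac{v_a}{1-v_a}\le\frac\tau aV_\tau .$$
Since $\tau^{-1}\int_0^\tau\sqrt{\tau/a}\,da=2$, it follows that $|\phi|\le\psi\le2\sqrt{V_\tau}$.

Fix $2n$ points $z_i,z_i'$, a finite set $T$ of posteriors, and $\theta\in\mathbb R$. Let $G$ be standard Gaussian in $\mathbb R^n$, and set
$$X(\rho)_i=\theta\,\frac{\phi(u_\rho(z_i'))-\phi(u_\rho(z_i))}{\mathbb E|G_1|},\qquad Y(\rho)=\sum_i\big[V_\tau(u_\rho(z_i))+V_\tau(u_\rho(z_i'))\big].$$

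The quantity $v_a$ is the mean of $u_hu_{h'}/(1+a)$ under $\rho^{\otimes2}$, and $D_{KL}(\rho^{\otimes2}\|\pi^{\otimes2})=2D_{KL}(\rho\|\pi)$. So Lemma A.2 applies to the values of $\psi_a$ at the $2n$ points. Integrating over $a$ and using (F2), we get, for every law on $T$,
$$\mathcal F(X)\le C|\theta|\sqrt{K\,\mathbb EY}\le K+C_1\theta^2\,\mathbb EY .$$
Define
$$\Phi(w)=\max_{\rho\in T}\big[\langle w,X(\rho)\rangle-C_1\theta^2Y(\rho)-D_{KL}(\rho\|\pi)\big].$$
Taking the law of the maximizer at $w=G$ shows that $\mathbb E\Phi(G)\le0$.

The dual form of the Gaussian transport inequality (Talagrand, 1996; Bobkov & Götze, 1999) states that, for Lipschitz $\Phi$,
$$\mathbb E\exp\inf_w\big[\Phi(w)+|G-w|^2/2\big]\le\exp\mathbb E\Phi(G).$$
We have $\inf_w[\langle w,X\rangle+|G-w|^2/2]=\langle G,X\rangle-|X|^2/2$ and $|X|^2\le C\theta^2Y$. Hence
$$\mathbb E\exp\max_{\rho\in T}\big[\langle G,X(\rho)\rangle-C_2\theta^2Y(\rho)-D_{KL}(\rho\|\pi)\big]\le1 .$$

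Jensen's inequality, conditionally on the signs of the $G_i$, replaces $G_i/\mathbb E|G_1|$ by these signs. Now draw all $2n$ points independently from $\mathcal P$. Swapping $z_i$ and $z_i'$ preserves both their law and $Y$, so the signs can be removed. Jensen's inequality over the $z_i'$ then gives
$$\mathbb E\exp\max_{\rho\in T}\big[n\theta(\mu_\rho-\hat\mu_\rho)\phi-C_2n\theta^2(\mu_\rho+\hat\mu_\rho)V_\tau-D_{KL}(\rho\|\pi)\big]\le1 .$$
The pairs $(d\rho/d\pi,D_{KL}(\rho\|\pi))$ form a separable subset of $L^1(\pi)\times\mathbb R$, on which the bracket is continuous. By monotone convergence, the inequality extends to the supremum over all posteriors.

Apply Markov's inequality and a union bound over $\theta=\pm2^{-l}$, for $0\le l\le\lceil\log_2(5n)\rceil$. Let $v=(\mu_\rho+\hat\mu_\rho)V_\tau\le16n$. Since $\kappa_\rho\ge1/n$, some available $|\theta|$ is within a factor two of $\sqrt{\kappa_\rho/(v+\kappa_\rho)}$. This choice proves the claim. ∎

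### A.4. Proof of Theorem 3.3

For an admissible pair, put $\bar\lambda=\min(\lambda,3)$ and define $\tau\in(0,1]$ by $g(\tau)=\min(\beta,B)$.

**Lemma A.4.** *We have $F/(3\bar\lambda)\in\mathcal C_\tau$, and pointwise*
$$\bar\lambda^2V_\tau\le C\big(L+f(r)\log(1+1/\tau)\big).$$

*Proof.* If $\lambda>3$, then $\tau=1$ and $s\le B/3$, so $r\le2$. Lemma A.1(iii) gives $F'\le2u\,\omega_1$.

If $\lambda\le3$, then (4) and Lemma A.1 give
$$0\le F'(u)\le\lambda u\,\frac{\log(1+1/t)}{g(\tau)+g(t)} .$$
For $t\ge\tau$, the fraction is at most $1/t\le\omega_\tau(t)/B$. For $t\le\tau$, use $\log(1+1/t)\le\log(1+1/\tau)+\log(1+\tau/t)$. Both summands are at least $B$, so their sum is at most $2/B$ times their product. The fraction is then at most $2\omega_\tau(t)/B$. Since $2/B<3$, the first claim follows.

For the second claim, if $\beta\ge B$, then $\tau=1$ and $\bar\lambda^2V_1\le9u^2\le CL$. Otherwise $\lambda<2$. Let $w=\max(t,\tau)$. By (4),
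$$\frac{3g(w)}\lambda\ge\frac{\beta+m(t)}\lambda=\log(1+1/r)\ge\frac1{1+r}.$$
Where $r\le2$, this gives $\lambda^2V_\tau\le81u^2g(w)^2/w\le CL$. Where $r>2$, it gives
$$\lambda^2V_\tau\le2\lambda/w\le6(1+r)\log(1+1/\tau),$$
and there $1+r\le Cf(r)$ by Lemma A.1(i). ∎

*One event for all dual losses.* For $a\in(0,1]$, let $\mathcal D_a$ be the convex set of admissible pairs with $\beta\ge g(a)$.

On $\mathcal D_{1/(4n)}$ we have $\tau,\lambda\ge1/(4n)$ and $r\le Cn$. By (4), $F$ is $Cn$-Lipschitz in $(\lambda,\eta)$ on this set. Also $\|F-L\|_\infty\le C/\lambda$ for $\lambda\ge3$, because $f^*(s)=s+O(s^2)$. Therefore every subfamily of these dual losses contains a uniform $1/n$-net of size at most $(2n)^C$.

Split the family into $O(\log^2(2n))$ subfamilies according to the dyadic intervals containing $\tau$ and $\bar\lambda$. In each subfamily, round $\tau$ down to a power of two $\tau'$. Apply Lemma A.3 to the normalized members of its net, and also to $\tau'V_{\tau'}/3$. The union bound multiplies $\kappa_\rho$ by at most a constant, and the net error is at most $2/n\le2\kappa_\rho$.

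We work on the resulting event, which has probability at least $1-\delta$. Fix any $\rho$ and write $\kappa=\kappa_\rho$. Let $(\mu,\nu)$ be $(\mu_\rho,\hat\mu_\rho)$ in either order. With $v=(\mu+\nu)V_{\tau'}$, we have
$$|(\nu-\mu)F|\le C(\bar\lambda\sqrt{\kappa v}+\kappa),\qquad v\le2\mu V_{\tau'}+\frac C\tau(\sqrt{\kappa v}+\kappa).$$
The second inequality implies $v\le4\mu V_{\tau'}+C\kappa/\tau^2$. Since $V_{\tau'}\le2V_\tau$, Lemma A.4 yields, for every pair in $\mathcal D_{1/(4n)}$,
$$|(\nu-\mu)F|\le C\sqrt{\kappa\big(\mu L+\log(1+1/\tau)\,\mu f(r)\big)}+\frac{C\kappa}\tau. \tag{9}$$

*Choice of the dual pair.* Let $0<\varepsilon\le B$, and set
$$\Lambda=\log(e+\varepsilon/\kappa),\qquad a=\min\big\{1,\sqrt{\kappa/(\varepsilon\Lambda)}\big\}.$$
Then $1/a\le e+\varepsilon/\kappa\le4n$, and so $\log(1+1/a)\le2\Lambda$.

Choose $(\lambda,\eta)$ to minimize $2\lambda\varepsilon+\mu F$ over $\mathcal D_a$. A minimizer exists because the objective is continuous and coercive on this closed set. It has three properties.

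- Its value is at most $W_\varepsilon(\mu)+2\varepsilon g(a)/B$. This follows from Prop. 3.2(c), because adding $g(a)/B$ to $\lambda$ moves any admissible pair into $\mathcal D_a$ without increasing $F$.
- It satisfies $\mu f(r)\le2\varepsilon$. Increasing $\lambda$ stays within $\mathcal D_a$, so the derivative $2\varepsilon-\mu f(r)$ is nonnegative.
- It has $\tau\ge a$.

By (5) and (9),
$$\begin{aligned}W_\varepsilon(\nu)&\le2\lambda\varepsilon+\nu F\\&\le W_\varepsilon(\mu)+C\Big(\varepsilon a\Lambda+\sqrt{\kappa(\mu L+\varepsilon\Lambda)}+\frac\kappa a\Big)\\&\le W_\varepsilon(\mu)+C\Delta(\mu L,\varepsilon,\kappa).\end{aligned}$$

By Prop. 3.2(b), letting $\varepsilon\downarrow0$ extends this to $\varepsilon=0$. That case gives $\mu_\rho L\le C(\hat R(\rho)+\kappa)$. Hence, for either order of $(\mu,\nu)$, the remainder is at most $C\Delta(\hat R(\rho),\varepsilon,\kappa)$. This proves (2), and Prop. 3.2(a) gives (3). ∎

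### A.5. Proof of Theorem 3.5

Let $w(p,t)=W_\varepsilon\big((1-p)\delta_0+p\delta_{1-t}\big)$. This is nondecreasing and concave in $p$, by Prop. 3.2(c) for $\varepsilon>0$ and directly for $\varepsilon=0$.

**Lemma A.5.** *If $0<p\le1/20$, $\varepsilon\le1/20$ and $0<t<t'<1$, then*
$$w(p,t)-w(p,t')\ge\min\Big\{\frac p{5m(t')},\ \max(p,\varepsilon)\Big\}\,\big(f(t)-f(t')\big).$$

*Proof.* Singular mass is best placed at $u=1$. So consider laws with masses $1-y$, $q$ and $y-q$ at the points $0$, $1-t'$ and $1$. Then $w(p,t')$ is the maximum of $By-m(t')q$ over $0\le q\le y\le1$, subject to
$$\Gamma(q,y):=(1-p)f\Big(\frac{1-y}{1-p}\Big)+pf(q/p)+B(y-q)\le2\varepsilon .$$
The constraint does not involve $t'$. A maximizer therefore gives $w(p,t)-w(p,t')\ge q\,(f(t)-f(t'))$. It remains to bound $q$ from below.

If $q=y$, Prop. 3.2(b) gives $qf(t')\ge\max(pf(t'),\varepsilon)$. Hence $q\ge\max(p,\varepsilon)$.

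Now suppose $q<y$. Lemma A.1(i) and the triangle inequality in $L^2$ give $y\le(\sqrt p+\sqrt{2\varepsilon/B})^2<1/2$. Thus
$$\partial_y\Gamma=\log\Big(1+\frac{1-p}{1-y}\Big)<\log3,\qquad\partial_q\Gamma=-\log(1+p/q).$$
Suppose that $q=0$ or $\log(1+p/q)>2m(t')$. Increase $q$ by a small $d>0$ and increase $y$ by $2m(t')d/\log3$. This preserves feasibility, and it raises the objective because $2B>\log3$. That contradicts optimality. Therefore $p/q\le e^{2m(t')}-1\le5m(t')$, where we used $m\le B$. ∎

*Parameters.* We find $p\le R$ and $t<t'$ such that
$$p\,\mathrm{kl}(t'\|t)\le\kappa,\qquad w(p,t)-w(p,t')\ge c\Delta(R,\varepsilon,\kappa). \tag{10}$$
Consider the following two choices. In both, the first condition follows from $\mathrm{kl}(t'\|t)\le(t'-t)^2/(t(1-t))$.

1. Take $p=R$, $t=\frac12$ and $t'=\frac12+\frac14\sqrt{\kappa/R}$. Lemma A.5 gives a gap of at least $c\sqrt{\kappa R}$.
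2. If $\varepsilon\ge16\kappa$, let $\Lambda=\log(e+\varepsilon/\kappa)$ and take
$$t'=\sqrt{\kappa/(\varepsilon\Lambda)},\qquad t=t'/2,\qquad p=\kappa/t'=\varepsilon t'\Lambda\le\varepsilon .$$
Here $t'\le1/6$ and $\log(1/t')\asymp\Lambda$. Hence $m(t')\le Ct'\Lambda$, and $f(t)-f(t')\ge\frac{t'}2\log\frac1{2t'}\ge ct'\Lambda$. Lemma A.5 gives a gap of at least $c\varepsilon t'\Lambda=c\sqrt{\kappa\varepsilon\Lambda}$.

Since $\kappa\le R$, the first choice proves (10) when $\varepsilon<16\kappa$. Otherwise the better of the two choices does.

*Construction.* The inputs are $0,1,\dots,M,\infty$, all with the same label. The source puts mass $1-p$ on $0$ and mass $p/M$ on each of $1,\dots,M$. Every classifier is deterministic, correct at $0$ and wrong at $\infty$. Under the prior, it is correct at each of $1,\dots,M$ independently with probability $t$. The posterior raises this probability to $t'$ at the sampled inputs.

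Let $\hat p$ be the fraction of the sample that lies in $\{1,\dots,M\}$. A binomial variable with $n$ trials and success probability above $1/n$ is at least its mean with probability greater than $1/4$ (Greenberg & Mohri, 2014). Applying this to $n(1-\hat p)$ gives $\mathbb P(\hat p\le p)>1/4$. On that event,
$$D_{KL}(\rho\|\pi)\le np\,\mathrm{kl}(t'\|t)\le n\kappa,\qquad\hat R(\rho)\le R,\qquad\hat W_\varepsilon(\rho)=w(\hat p,t')\le w(p,t').$$

The unsampled inputs among $1,\dots,M$ have mass at least $p(1-n/M)$. Since $L$ and the dual losses are increasing, $W_\varepsilon(\rho)\ge w(p(1-n/M),t)$. By concavity, $w(\cdot,t)$ is continuous at $p$. For large $M$, (10) therefore gives
$$W_\varepsilon(\rho)-\hat W_\varepsilon(\rho)\ge c\Delta(R,\varepsilon,\kappa).$$
Finally, $u_\rho=1$ at the input $\infty$, so Prop. 3.2(a) supplies the required target, after decreasing $c$. ∎

**Remark A.6.** Consider a second problem in which the prior uses $t'$ in place of $t$, and $\rho=\pi$. Then $\hat\mu_\rho$ has the same distribution as above, but $W_\varepsilon(\rho)=w(p,t')$. Consequently, any estimator based on $(\hat\mu_\rho,n,R,\varepsilon,\kappa)$ errs by at least $c\Delta(R,\varepsilon,\kappa)$, with probability greater than $1/8$, in one of the two problems. This error occurs within the event $\hat p\le p$, where both posteriors meet the constraints of Theorem 3.5.
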